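\documentclass{llncs}
\usepackage{amsmath,amssymb,proof}

\newcommand{\pr}[2]{\langle #1,#2\rangle}
\newcommand{\B}{\{0,1\}}
\newcommand{\m}[1]{\mathrm{#1}}
\newcommand{\op}[1]{\mathsf{#1}}
\newcommand{\nil}{\mathrm{nil}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\clen}{\mathrm{clen}}
\newcommand{\code}[1]{\ulcorner #1\urcorner}
\newcommand{\PSPACE}{\mathrm{PSPACE}}
\newcommand{\EXP}{\mathrm{EXPTIME}}

\begin{document}
\title{The Cost of Replacing Unification by Term Matching in Horn Clause Derivations with Lemmas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Structural resolution rests on the distinction between term matching and unification. For ground goals, matching alone suffices when the program has no existential variables; we call such programs \emph{matching programs}. We ask how much longer derivations of ground goals become when a program is replaced by a matching program, new symbols being allowed. Derivations are those of the Horn-formulas-as-types system of Fu and Komendantskaya. Lemmas may be reused, and length counts lines, not symbols.

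We show that the languages with derivations of polynomial length are exactly PSPACE for matching programs, and exactly EXPTIME for arbitrary programs. Our main theorem is that every program can be replaced by a matching program, at a cost polynomial in the length of the derivation and the size of the goal, if and only if $\PSPACE=\EXP$. The proof uses the realizability transformation to compress every proof that can be printed in polynomial space. When guarded atomic coinductive hypotheses are admitted, the gap is unconditional: no single computable function bounds the cost, even for programs that define decidable languages.
\end{abstract}

\section{Introduction}

A logic program is a finite set of Horn clauses, and a goal is proved by resolving it against them. A term-matching step (LP-TM) instantiates only the clause. A unification step (LP-Unif) may instantiate the goal as well. Structural resolution keeps these two activities apart. Fu and Komendantskaya~\cite{FK} analysed it in a type system whose types are Horn formulas, and proved it operationally equivalent to LP-Unif for productive, non-overlapping programs. They also observed that type class resolution is LP-TM, with proof terms as its evidence.

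That comparison is qualitative. We ask how much longer derivations become if we must do without unification, but are free to rewrite the program. The answer depends on a feature of the type system: a lemma can be proved once and used at several instances.

\begin{example}\label{ex:count}
Consider the program
\begin{gather*}
\kappa_1:\ \Rightarrow P(\nil)\qquad
\kappa_2: P(k)\Rightarrow P(\pr{0}{k})\\
\kappa_3: P(\pr{x}{\pr{x}{k}})\Rightarrow P(\pr{\m{s}(x)}{k}).
\end{gather*}
LP-TM takes $2^{n+1}$ steps on the goal $P(\pr{\m{s}^n(0)}{\nil})$. The lemmas $\forall k.\,P(k)\Rightarrow P(\pr{\m{s}^i(0)}{k})$ have proofs $c_0=\kappa_2$ and $c_{i+1}=\kappa_3\circ c_i\circ c_i$. They give a derivation with $O(n)$ lines.
\end{example}

A lemma repeats the same clauses wherever it is used. With unification, the same clauses can take different decisions.

\begin{example}\label{ex:sel}
Take the clause $\Rightarrow\m{Sel}(\m{bit}(x_0,x_1,y),x_0,x_1,y)$, and let $u,v,z$ be variables. The goal $\m{Sel}(\m{bit}(u,v,u),\m a,\m b,z)$ has the answer $z=\m a$. The goal $\m{Sel}(\m{bit}(u,v,v),\m a,\m b,z)$ has the answer $z=\m b$. The choice leaves no trace in the proof term.
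\end{example}

Starting from a ground goal, such variables arise only from \emph{existential} variables, which occur in the body of a clause and not in its head. A \emph{matching program} has none. If lemmas cannot be reused, both kinds of program have polynomial derivations for exactly the languages in NP: matching clauses simulate nondeterministic machines, and one unification checks a proof term. With lemmas we prove the following.

\begin{enumerate}
\item Derivations with polynomially many lines capture PSPACE for matching programs, and EXPTIME for arbitrary programs. Both statements remain true for productive, non-overlapping programs (Theorem~\ref{th:capture}).
\item Every program is polynomially simulated on ground goals by a matching program if and only if $\PSPACE=\EXP$. If any transformation achieves this, then one explicit transformation does (Theorem~\ref{th:main}).
\item With guarded atomic coinductive hypotheses, for every computable $f$ there is a program defining a decidable language whose replacement by a matching program costs more than $f$ (Theorem~\ref{th:corec}).
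\end{enumerate}

Three groups of earlier results are close to ours.

-- A single unification is P-complete, whereas a single matching is in NC~\cite{DKM}. Existential variables can often be removed by unfolding and folding~\cite{PP}. Neither result concerns derivations with lemmas.

-- Typability in ML is EXPTIME-complete~\cite{Mai,KTUml}, and the Booleans of Example~\ref{ex:sel} come from that line of work~\cite{HM}. The compressed word problem of Thompson's groups, which rearrange trees, is PSPACE-complete~\cite{BFLW}. The idea of running circuits on the addresses of a tree appears in~\cite{Bir}. These results classify the checking of a \emph{given} compressed object. We need in addition to \emph{produce} short derivations, for the goals of an arbitrary program, in one fixed program that proves nothing false. Measuring a proof by the device that prints it is Kraj\'\i\v{c}ek's idea~\cite{Kra}.

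-- Corecursive resolution was introduced in~\cite{FKSP}. Its soundness, its incompleteness and its need for cuts are studied in~\cite{FKH,KRB}. We use the known link between polymorphic recursion and semi-unification~\cite{Hen,KTUsu}.

Section~\ref{s:types} fixes the type system and gives the upper bounds. Section~\ref{s:routines} shows what short sequences of lemmas can compute. Section~\ref{s:real} combines this with the realizability transformation of~\cite{FK} to compress proofs. Sections~\ref{s:main} and~\ref{s:corec} prove the three results. The longer proofs of lemmas are in the appendices.

\section{A Type System for LP: Derivations with Lemmas}\label{s:types}

Terms and atoms are first-order, over a finite signature with a constant. We write $|A|$ for the number of distinct subterms of $A$.

\begin{definition}
A \emph{program} $\Phi$ is a finite set of labelled clauses $\kappa:\forall\underline x.\,B_1,\dots,B_n\Rightarrow C$. It is a \emph{matching program} if, in each clause, every variable occurs in $C$. It is \emph{productive} if every LP-TM reduction is finite, and \emph{non-overlapping} if no two heads have a common instance.
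\end{definition}

In a matching program ground goals reduce to ground goals, so LP-Unif and LP-TM coincide on them.

\emph{Proof terms} are given by $c::=\square\mid\kappa(c_1,\dots,c_n)$, where $\kappa$ has $n$ premises. A proof term is \emph{closed} if it has no hole $\square$. We write $d[r:=c]$ for $d$ with its $r$-th hole replaced by $c$.

\begin{definition}[Derivations]
A \emph{derivation} is a sequence of judgements, each obtained from earlier ones by one of the following rules. In \textit{cut}, $D$ is the $r$-th premise.
\begin{gather*}
\infer[axiom]{\kappa(\square,\dots,\square):\forall\underline x.F}{(\kappa:\forall\underline x.F)\in\Phi}\qquad
\infer[gen]{c:\forall\underline x.F}{c:F}\qquad
\infer[inst]{c:\theta F}{c:\forall\underline x.F}\\[4pt]
\infer[cut]{d[r:=c]:\underline B,\underline A,\underline B'\Rightarrow C}{c:\underline A\Rightarrow D & d:\underline B,D,\underline B'\Rightarrow C}
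\end{gather*}
We write $\len_\Phi(A)$ for the least number of lines in a derivation of $\Rightarrow A$.
\end{definition}

This is the system of~\cite{FK}, with proof terms in normal form and with cuts on any premise. The difference is harmless. A derivation in their form becomes one in ours by reordering premises. Conversely, each cut that we construct has one premise in $d$, or has none in $c$ and can be taken on the last premise of $d$.

The formulas in a short derivation may be very large. The number of lines measures the evidence instead: it bounds the number of \texttt{let}-definitions left when types are erased.

\begin{definition}
Put a renamed copy of the clause $\kappa$ at each node of $c$ labelled $\kappa$. Let $C_v$ be the head of the copy at $v$. If $v$ is not the root, let $G_v$ be the premise to which $v$ is attached. We say that $c$ \emph{proves} $A_1,\dots,A_n\Rightarrow A$ if some substitution unifies every pair $C_v,G_v$, sends the head at the root to $A$, and sends the premise at the $i$-th hole to $A_i$.
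\end{definition}

If $c$ proves anything, a most general unifier gives its \emph{principal formula}, and $c$ proves exactly the instances of that formula. An atom $A$ is \emph{provable} if a closed term proves $\Rightarrow A$. Adding symbols to the signature does not affect this.

A \emph{scheme} is a sequence of instructions, each defining a term $\kappa(\square,\dots,\square)$, or a term $d[r:=c]$ from earlier terms $c,d$. It \emph{generates} its last term. A scheme with $m$ lines takes $O(m^2)$ bits, and its term has at most $2^m$ clause nodes. The next lemma is the usual recovery of a proof from its skeleton, cf.~\cite{KP}.

\begin{lemma}\label{l:scheme}
If $\len_\Phi(A)\le m$, then a scheme with at most $m$ lines generates a closed term proving $A$. If such a scheme exists, then $\len_\Phi(A)\le4m+1$.
\end{lemma}
\begin{proof}
By induction, the term in each judgement proves its formula. Deleting the \textit{gen} and \textit{inst} lines gives the scheme.

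Conversely, discard the unused lines of the scheme. Each remaining term is part of the last, so it has a principal formula. We derive the closures of these formulas in order. The most general unifier for $d[r:=c]$ restricts to formulas proved by $c$ and by $d$. Two uses of \textit{inst} give them, and \textit{cut} and \textit{gen} finish the step. A final \textit{inst} gives $A$.\qed
\end{proof}

A \emph{term graph} is a list of nodes, each with a symbol and pointers to earlier nodes. It denotes the term unfolded from its last node. A \emph{presentation} of a proof of a ground atom consists of a closed proof term and a ground substitution witnessing it, the values being given as nodes of a term graph.

A function on strings is \emph{printed} in polynomial space, or in exponential time, if a machine with that bound computes it on a write-only tape. Its output may be exponentially long. Exponential always means $2^{\m{poly}}$.

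\begin{lemma}\label{l:check}
Fix $\Phi$. Let a closed term $e$ and a ground atom $A$ be written out in $N$ symbols.
\begin{enumerate}
\item In polynomial time one can decide whether $e$ proves $A$, and if so print a presentation.
\item If $\Phi$ is a matching program, the decision needs only space $O(\log^2N)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1), unify on term graphs~\cite{PW} and send the remaining variables to a constant. Part (2) is proved in Appendix~\ref{a:check}.\qed
\end{proof}

\begin{corollary}\label{c:upper}
Fix $\Phi$. Given a scheme and a term graph for a ground atom $A$, one can decide in exponential time whether the generated term proves $A$, and if so print a presentation. For a matching program the decision needs only polynomial space.
\end{corollary}
\begin{proof}
The atom and the generated term have exponential size, and both can be printed in polynomial space. For the term, note that $d[r:=c]$ is computed from $c$ and $d$ in space logarithmic in their lengths, and that a scheme with $m$ lines nests at most $m$ such operations. Apply Lemma~\ref{l:check}, recomputing input symbols on demand.\qed
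\end{proof}

\section{Computing with Lemmas}\label{s:routines}

A clause $P(r)\Rightarrow P(l)$ rewrites $l$ to $r$ at the root of a goal, and \textit{cut} composes such rewrites. We study what short compositions can do.

Fix a signature containing pairing, $\nil$ and a ternary symbol $\m{bit}$. Fix $d$ such that no arity exceeds $2^d$. The \emph{array} $[t_u]_{u\in\B^n}$ is the complete binary tree of pairs, of depth $n$, with $t_u$ at address $u$.

\begin{definition}[Operations and Moves]
An \emph{operation} $l\mapsto r$ relates $\theta l$ to $\theta r$ for every ground $\theta$. We use three finite sets of operations, taken up to renaming.
\begin{itemize}
\item \emph{Structural:} $l$ is built from pairs and distinct variables, $r$ is built from pairs, $\nil$ and variables of $l$, and both have depth at most two.
\item \emph{Constructor:} $\op{mk}_f:[x_j]_{j\in\B^d}\mapsto f(\underline x)$, where $\underline x$ lists as many initial entries as $f$ has arguments.
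\item \emph{Token:} $\op{set}_\beta:w\mapsto\m{bit}(x_0,x_1,x_\beta)$ for $\beta\in\B$, and
\[\op{sel}:\pr{\m{bit}(x_0,x_1,y)}{\pr{x_0}{x_1}}\mapsto y.\]
\end{itemize}
Each operation gives a \emph{move} $\pr lz\to\pr rz$ of the same kind, with $z$ fresh. There are two more structural moves: $\op{in}:\pr{\pr xy}z\to\pr x{\pr yz}$ and its converse $\op{out}$.
\end{definition}

Only $\op{set}_0$ and $\op{set}_1$ have variables on the right that are absent on the left.

A \emph{routine} is a word of moves formed from operations by concatenation and by $\op{left}(W)=\op{in}\,W\,\op{out}$. It denotes a relation on ground terms. Concatenation is composition from left to right, and $\op{left}(W)$ applies $W$ to the first component of a pair. We write $W(S)$ for the image of a set $S$, and identify a term with its singleton. By induction, applying the moves of $W$ in turn at the root of $\pr sz$ yields exactly the terms $\pr tz$ with $t\in W(s)$.

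Let $\op{flip}$ be $\pr xy\mapsto\pr yx$, and let $\op{new}$ be $x\mapsto\pr x\nil$. Put
\begin{gather*}
\op{right}(W)=\op{flip}\ \op{left}(W)\ \op{flip},\qquad W\times W'=\op{left}(W)\ \op{right}(W'),\\
\op{map}_0(W)=W,\qquad\op{map}_{n+1}(W)=\op{map}_n(W)\times\op{map}_n(W).
\end{gather*}
Thus $\op{map}_n(W)$ applies $W$ to each entry of an array of depth $n$.

The \emph{cost} of a word is the length of a shortest straight-line program for it, each line being a letter or a concatenation of two earlier lines. Both $\op{map}_n(W)$ and $W^{2^n}$ cost at most $O(n)$ more than $W$.

\begin{definition}
A routine \emph{gathers along} $g:\B^a\to\B^b$ if it sends every ground array $[t_v]_{v\in\B^b}$ exactly to $[t_{g(u)}]_{u\in\B^a}$.
\end{definition}

\begin{lemma}\label{l:gather}
Let $g_y:\B^a\to\B^b$ be a family indexed by strings $y$, where $a$ and $b$ are polynomials in $|y|$.
\begin{enumerate}
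\item If $(y,u)\mapsto g_y(u)$ is computable in polynomial space, then a structural routine of cost polynomial in $|y|$ gathers along $g_y$.
\item If it is computable in exponential time, the same holds with structural and token moves.
\end{enumerate}
In both cases the straight-line program is computable from $y$ in polynomial time.
\end{lemma}
\begin{proof}
If $W$ gathers along $g$ and $W'$ along $h$, then $WW'$ gathers along $g\circ h$. If $g$ has at most two input bits and two output bits, then $[x_v]_v\mapsto[x_{g(u)}]_u$ is a structural operation. Under $\op{map}_j$ it gathers along $\m{id}_j\times g\times\m{id}_k$, for any $k$.

A Boolean circuit is a composite of polynomially many such maps: gates, constants, and the copying, deletion or exchange of adjacent wires. So we can gather along any circuit at polynomial cost.

In case (1), $g_y=\m{result}\circ\m{next}^{2^p}\circ\m{start}_y$. Here $p$ is polynomial, and the three maps are circuits of polynomial size on machine configurations, with $\m{next}$ fixing the halting ones. The routine $W_{\m{result}}W_{\m{next}}^{2^p}W_{\m{start}_y}$ is as required. Part (2) is proved in Appendix~\ref{a:gather}.\qed
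\end{proof}

\begin{lemma}\label{l:build}
Suppose that a term graph for a ground term $t_y$ is printed from $y$ in polynomial space. Then a routine of structural and constructor moves, of cost polynomial in $|y|$, sends $\nil$ to $t_y$. If token moves are also allowed, exponential time suffices.
\end{lemma}
\begin{proof}
Pad the graph with $\nil$ nodes so that its nodes are the strings $v\in\B^n$, with $n$ polynomial. List the symbols as $f_k$ for $k\in\B^c$, allowing repetitions. A \emph{round} acts on an array $[t_v]_v$ in three steps.
\begin{enumerate}
\item Gather along the map sending $(k,v,j)$ to the $j$-th child of $v$, or to $0^n$ if there is none.
\item Apply $\op{map}_n(\op{mk}_{f_k})$ to the subarray at $k$, for each of the constantly many $k$.
\item Gather along $v\mapsto(k,v)$, where $k$ is the first index of the symbol of $v$.
\end{enumerate}
The new entry at $v$ is the symbol of $v$ applied to the old entries at its children. By Lemma~\ref{l:gather}, a round has polynomial cost.

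Copy $\nil$ into all entries by gathering along $\B^n\to\B^0$. After $i$ rounds every node of height less than $i$ holds its value. Perform $2^n$ rounds and extract the entry for $t_y$.\qed
\end{proof}

\section{Realizability Transformation and Proof Compression}\label{s:real}

The clauses used in a long proof need follow no pattern, so lemmas cannot replay them in order. We shall build all the clause instances as data, sort them by clause, and check them together. Such a check forgets the order of the inferences, and might accept a circular argument. The realizability transformation of~\cite{FK} prevents this. It replaces $\kappa:B_1,\dots,B_n\Rightarrow C$ by
\[B_1[y_1],\dots,B_n[y_n]\Rightarrow C[f_\kappa(y_1,\dots,y_n)],\]
so that the extra argument decreases from head to body.

We regard atoms of $\Phi$ as terms, and $A[e]$ as the term $\m{at}(A,e)$. The moves are taken over the function and predicate symbols of $\Phi$ together with new symbols $f_\kappa$, $\m{at}$, $\m{bit}$, $\nil$ and pairing.

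\begin{definition}\label{d:transform}
The program $\Phi^{\m m}$ has the following clauses, with new predicates $\m{Build}$, $\m{Sub}$ and $\m{Step}$.
\begin{align}
\m{Build}(P(\underline x),\pr\nil\nil)&\Rightarrow P(\underline x)\label{k:start}\\
\m{Build}(a,r)&\Rightarrow\m{Build}(a,l)\label{k:build}\\
\m{Step}(h,b),\ \m{Sub}(\pr h\nil,\pr{\pr{a[e]}b}\nil)&\Rightarrow\m{Build}(a,\pr{\pr e{\pr hb}}\nil)\label{k:test}\\
\m{Sub}(r,t)&\Rightarrow\m{Sub}(l,t)\label{k:sub}\\
&\Rightarrow\m{Sub}(t,t)\label{k:refl}\\
\m{Step}(h,b),\ \m{Step}(h',b')&\Rightarrow\m{Step}(\pr h{h'},\pr b{b'})\label{k:pair}\\
&\Rightarrow\m{Step}(C[f_\kappa(\underline y)],D_\kappa)\label{k:leaf}
\end{align}
There is a clause \eqref{k:start} for each predicate $P$ of $\Phi$, a clause \eqref{k:build} for each structural or constructor move $l\to r$, a clause \eqref{k:sub} for each structural move, and a clause \eqref{k:leaf} for each $\kappa\in\Phi$. The array $D_\kappa$ has depth $d$. It lists $B_1[y_1],\dots,B_n[y_n]$ and is padded with copies of $C[f_\kappa(\underline y)]$.

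The program $\Phi^{\m u}$ has, in addition, clauses \eqref{k:build} and \eqref{k:sub} for the token moves.
\end{definition}

Note that $\Phi^{\m m}$ is a matching program for every $\Phi$.

\begin{lemma}[Soundness]\label{l:sound}
A ground atom $A$ in the signature of $\Phi$ that is provable in $\Phi^{\m u}$ is provable in $\Phi$.
\end{lemma}
\begin{proof}
The \emph{leaves} of a ground term are the non-pairs reached from its root through pairs. Call a term \emph{honest} if each leaf $\m{bit}(t_0,t_1,t)$ has $t\in\{t_0,t_1\}$.

A structural or token move takes an honest term to an honest term, and creates no new $\m{at}$-leaf. This is immediate except for $\op{sel}$. There, honesty says that the result $y$ is $x_0$ or $x_1$, whose leaves were leaves already. So if $\m{Sub}(s,t)$ is provable and $s$ is honest, every $\m{at}$-leaf of $t$ is a leaf of $s$.

Suppose that $\m{Step}(h,b)$ is provable. Then each leaf of $h$ is the head of an instance of a transformed clause whose premises are leaves of $b$. In particular $h$ is honest.

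A ground proof of $A$ passes through \eqref{k:test} with $a=A$. Hence $A[e]$ and all the $\m{at}$-leaves of $b$ are leaves of $h$. By induction on the size of $e'$, for each leaf $C[e']$ of $h$ the atom $C$ is provable in $\Phi$.\qed
\end{proof}

\begin{theorem}[Compression]\label{th:compress}
Fix $\Phi$ and a set $Y$ of strings. Suppose that a function assigns to each $y\in Y$ a presentation of a proof in $\Phi$ of a ground atom $A_y$.
\begin{enumerate}
\item If the function is printed in polynomial space, then $\len_{\Phi^{\m m}}(A_y)$ is bounded by a polynomial in $|y|$.
\item If it is printed in exponential time, the same holds for $\len_{\Phi^{\m u}}(A_y)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Number the nodes of the proof by some of the strings in $\B^n$, with $n$ polynomial. For a node $v$, let $e_v$ be the subproof at $v$, written with the symbols $f_\kappa$. Let $H_v$ be the ground atom proved at $v$, with the extra argument $e_v$. Let $\m{Step}(H_v,D_v)$ be the corresponding instance of \eqref{k:leaf}. Each entry of $D_v$ is $H_{v'}$, where $v'$ is a child of $v$ or is $v$ itself.

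List the clauses used in the proof as $\kappa_k$ for $k\in\B^c$, with repetitions, where $c$ depends only on $\Phi$. Let $v(k,u)$ be $u$ if $u$ is a node labelled $\kappa_k$, and otherwise the first node with that label. Put
\[h=[H_{v(k,u)}]_{k,u},\qquad b=[D_{v(k,u)}]_{k,u},\qquad e=e_{\m{root}}.\]
We give three schemes of polynomial length.

First, $\m{Step}(h,b)$ is proved by a complete tree of clauses \eqref{k:pair}. Below each $k$, all its leaves carry the same clause \eqref{k:leaf}. So a scheme with $O(n)$ lines generates it.

Second, $A_y[e]$ and every leaf of $b$ occur in $h$. Their addresses in $h$ are computable from $y$ within the given resource bound. Duplicate $h$, and apply Lemma~\ref{l:gather} to each copy. This gives a routine of polynomial cost that sends $h$ to $\pr{A_y[e]}b$. Read its letters as clauses \eqref{k:sub} and its concatenations as cuts, and close the chain by \eqref{k:refl}. This is a scheme for the second premise of \eqref{k:test}.

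Third, a term graph for $\pr e{\pr hb}$ can be printed within the same bound, by adding a bounded number of nodes to the presentation for each pair $(k,u)$. Lemma~\ref{l:build} gives a routine of polynomial cost that sends $\nil$ to this term. Read it as a chain of clauses \eqref{k:build}.

Join the three schemes by \eqref{k:start} and \eqref{k:test}, and apply Lemma~\ref{l:scheme}. In case (1) no token move has been used.\qed
\end{proof}

Applied to a constant function, the theorem shows that every ground atom provable in $\Phi$ is provable in $\Phi^{\m m}$. By Lemma~\ref{l:sound}, the programs $\Phi$, $\Phi^{\m m}$ and $\Phi^{\m u}$ therefore prove the same ground atoms in the signature of $\Phi$.

\section{Polynomial Simulation of LP-Unif by LP-TM}\label{s:main}

We write binary words as terms over two unary symbols and $\nil$. A program \emph{defines} the language $L$ of words $w$ for which $\m{Acc}(w)$ is provable. It does so \emph{with short derivations} if $\len_\Phi(\m{Acc}(w))$ is polynomially bounded in $|w|$ on $L$.

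\begin{theorem}\label{th:capture}
A language is defined with short derivations by some matching program iff it is in $\PSPACE$, and by some program iff it is in $\EXP$. In both cases the program can be chosen productive and non-overlapping.
\end{theorem}
\begin{proof}
For the upper bounds, try all schemes of the permitted length, using Lemma~\ref{l:scheme} and Corollary~\ref{c:upper}.

Conversely, let $g_w:\B^0\to\B$ have the value $1$ iff $w\in L$. Lemma~\ref{l:gather} gives a routine that sends $\pr{\m{no}}{\m{yes}}$ exactly to $\m{yes}$ if $w\in L$, and to $\m{no}$ otherwise. Write its straight-line program as a term graph, with a constant $c_\rho$ for each move $\rho$ and a binary symbol $\m{seq}$. Let $d_w$ be the term denoted. Take the clauses
\begin{align*}
\m{Run}(\pr p{\pr qk},s)&\Rightarrow\m{Run}(\pr{\m{seq}(p,q)}k,s)\\
\m{Run}(k,r)&\Rightarrow\m{Run}(\pr{c_\rho}k,l)\qquad\text{for each move }\rho:l\to r\\
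&\Rightarrow\m{Run}(\nil,\pr{\m{yes}}\nil).
\end{align*}
They are non-overlapping. They are productive, because the first argument loses weight if $\m{seq}$ weighs two and every other symbol weighs one. For $L\in\PSPACE$ we need only structural moves, and obtain a matching program.

The goal $\m{Run}(\pr{d_w}\nil,\pr{\pr{\m{no}}{\m{yes}}}\nil)$ is provable iff $w\in L$. Its proof term follows the preorder traversal of $d_w$. As in Example~\ref{ex:count}, a scheme needs only two cuts for each node of the graph.

It remains to reduce $\m{Acc}(w)$ to this goal in polynomially many steps. We use three groups of matching clauses, each clause having one premise. The first computes a polynomial time bound in unary, by nested recursion on $w$. The second runs the Turing machine that prints the graph, with the two halves of the tape as arguments, and decrements the bound at each step. The third reads the printed nodes in order, keeps a list of the terms built so far, and finds children by their unary indices. Each group is deterministic, so its heads need not overlap. Each clause passes to a later group or lexicographically shortens the arguments on which its group recurses. Hence the whole program is productive.\qed
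\end{proof}

\begin{definition}
A program $\Psi$ \emph{polynomially simulates} $\Phi$ if they prove the same ground atoms in the signature of $\Phi$, and there is a polynomial $q$ such that all these provable atoms satisfy
\[\len_\Psi(A)\le q(\len_\Phi(A)+|A|).\]
\end{definition}

\begin{theorem}[Replacing Unification by Matching]\label{th:main}
The following are equivalent.
\begin{enumerate}
\item $\PSPACE=\EXP$.
\item For every program $\Phi$, the matching program $\Phi^{\m m}$ polynomially simulates $\Phi$.
\item Every productive, non-overlapping program is polynomially simulated by some matching program.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (1). Let $Y$ consist of the pairs formed by a term graph for a ground atom $A$ and a scheme whose term proves $A$. By Corollary~\ref{c:upper}, a presentation can be printed from $y\in Y$ in exponential time. Given $y$ and a binary number $i$, the existence and the value of the $i$-th output bit are then decidable in exponential time. By (1) they are decidable in polynomial space, so the presentation can be printed in polynomial space.

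Theorem~\ref{th:compress} now bounds $\len_{\Phi^{\m m}}(A)$ by a polynomial in $|y|$. By Lemma~\ref{l:scheme}, we can choose $|y|$ polynomial in $\len_\Phi(A)+|A|$. This proves (2), which implies (3).

Assume (3), and let $L\in\EXP$. By Theorem~\ref{th:capture}, a productive, non-overlapping program defines $L$ with short derivations. So does a matching program that simulates it. By Theorem~\ref{th:capture} again, $L\in\PSPACE$.\qed
\end{proof}

The same argument shows, with no hypothesis, that $\Phi^{\m u}$ polynomially simulates $\Phi$. Only four clauses of $\Phi^{\m u}$ have existential variables. Up to a polynomial, the device of Example~\ref{ex:sel} is thus all that unification contributes.

\section{Corecursive Derivations}\label{s:corec}

A set $S$ of finite ground atoms is \emph{supported} if each member is the head of a ground clause instance whose premises are in $S$. The greatest Herbrand model $\nu(\Phi)$ is the union of the supported sets. We add the guarded recursion of~\cite{FKSP}, in the case of atomic hypotheses.

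\begin{definition}
A \emph{cyclic derivation} of $A$ is a derivation from $\Phi$ and extra axioms $\alpha_i:\forall\underline x.\Rightarrow C_i$ for $1\le i\le k$. It must contain judgements $e_0:\ \Rightarrow A$ and $e_i:\ \Rightarrow C_i$, where each $e_i$ with $i\ge1$ has a clause of $\Phi$ at its root. We write $\clen_\Phi(A)$ for the least number of lines, or $\infty$ if there is no such derivation.
\end{definition}

Cyclic derivations are sound for $\nu(\Phi)$. Indeed, the ground atoms provable with the extra axioms form a supported set, since a root $\alpha_i$ can be replaced by $e_i$.

In a matching program, the goal confines the hypotheses $C_i$ to a finite set.

\begin{lemma}\label{l:cyc}
There is a terminating algorithm that takes a matching program $\Psi$, a ground atom $A$ and a number $m$. It accepts if $\clen_\Psi(A)\le m$, and only if $A\in\nu(\Psi)$.
\end{lemma}
\begin{proof}
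Consider paths from the root of $e_0$ that may jump from a leaf $\alpha_j$ to the root of $e_j$. Hypotheses reached by no path can be discarded. It therefore suffices to examine the finitely many tuples $(e_0,\dots,e_k)$ with $k\le m$ in which each term has at most $2^m$ nodes, the condition on roots holds, and every $\alpha_i$ is reached.

For each $i$, choose a path to $\alpha_i$ and run LP-TM from $A$ along it. Discard the tuple if a match fails. Otherwise we obtain a ground atom $G_i$. If the tuple comes from a cyclic derivation, then $G_i$ is an instance of $C_i$. This follows by induction along the path, because in a matching program a ground head determines its premises.

A ground atom has finitely many generalisations up to renaming. Try all choices of $C_i$ among the generalisations of $G_i$. Accept if, for some choice, $e_0$ proves $A$ and each $e_i$ proves $C_i$. These tests are decidable by unification. When they succeed, Lemma~\ref{l:scheme} gives a cyclic derivation.\qed
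\end{proof}

An instance of \emph{semi-unification} is a list $I$ of pairs $(s_i,t_i)$ of terms built from variables and pairing. It is \emph{solvable} if some substitution $\sigma$ makes each $\sigma t_i$ an instance of $\sigma s_i$. The problem is undecidable~\cite{KTUsu}. We use the many-one form~\cite{Dud}: there is a computable $R$ such that a Turing machine $M$ accepts $w$ iff $R(M,w)$ is solvable.

\begin{lemma}\label{l:su}
There are a program $\Phi_0$ and a computable coding of instances by ground terms with the following properties. If $Q(\code I)\in\nu(\Phi_0)$, then $I$ is solvable. If $I$ is solvable, then $\clen_{\Phi_0}(Q(\code I))$ is at most linear in the number of symbols of $\code I$.
\end{lemma}

The proof is in Appendix~\ref{a:su}. It is unaffected by extra symbols in the signature. Let $L_\nu(\Phi)=\{w\mid\m{Acc}(w)\in\nu(\Phi)\}$.

\begin{theorem}\label{th:corec}
For every computable $f$ there is a program $\Phi$ such that $L=L_\nu(\Phi)$ is decidable, $\m{Acc}(w)$ has a cyclic derivation for every $w\in L$, and the following holds. For every matching program $\Psi$ with $L_\nu(\Psi)=L$, infinitely many $w\in L$ satisfy
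\[\clen_\Psi(\m{Acc}(w))>f\bigl(\clen_\Phi(\m{Acc}(w))+|w|\bigr).\]
\end{theorem}
\begin{proof}
We may take $f$ increasing. For a machine $M$, extend $\Phi_0$ to $\Phi_M$ by deterministic matching clauses that reduce $\m{Acc}(w)$ to $Q(\code{R(M,w)})$. This reduction always ends, so $L_\nu(\Phi_M)$ is the language of $M$. By Lemma~\ref{l:su}, there is a computable $T$ such that $\clen_{\Phi_M}(\m{Acc}(w))\le T(|w|)$ whenever $M$ accepts $w$ and $|M|\le|w|$. The function $T$ depends on the running time and output size of $R$, but not on $M$.

Let each word $w$ code a matching program $\Psi_w$, so that each matching program has infinitely many codes. Put $m(w)=f(T(|w|)+|w|)$. Let $L$ consist of the words $w$ for which the algorithm of Lemma~\ref{l:cyc} rejects $(\Psi_w,\m{Acc}(w),m(w))$. Let $M$ decide $L$, and take $\Phi=\Phi_M$.

Suppose that $L_\nu(\Psi)=L$, and let $w$ be a code of $\Psi$ with $|w|\ge|M|$. If the algorithm accepted, we would have $w\in L_\nu(\Psi)$ and $w\notin L$. So it rejects. Hence $w\in L$ and $\clen_\Psi(\m{Acc}(w))>m(w)$.\qed
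\end{proof}

Such programs $\Psi$ exist. A matching program that simulates a decision procedure for $L$ even has an ordinary derivation for every $w\in L$.

\section{Conclusions and Future Work}

Once lemmas can be reused, the distinction between matching and unification becomes the distinction between polynomial space and exponential time. The difference is already present among productive, non-overlapping programs, where structural resolution and SLD-resolution agree. The realizability transformation has a second use here: it lets a proof be checked without regard to the order of its inferences.

Theorem~\ref{th:main} is an equivalence. It gives a superpolynomial lower bound only if $\PSPACE\ne\EXP$, and shows that no weaker hypothesis could give one. Theorem~\ref{th:corec} needs no hypothesis.

Two questions remain. We have not determined the class captured by short cyclic derivations in matching programs. Nor have we extended Theorem~\ref{th:corec} to the coinductive hypotheses of~\cite{FKSP} that are arbitrary Horn formulas.

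\appendix

\section{Proof of Lemma~\ref{l:check}(2)}\label{a:check}

We use two facts. A language accepted in polynomial time by a machine with logarithmic space and an additional pushdown store is decidable in space $O(\log^2N)$~\cite{Ruz}. So is reachability in directed graphs~\cite{Sav}.

Put $G_{\m{root}}=A$. We must decide whether the equations $C_v=G_v$ have a solution. An \emph{occurrence} is a position in $A$ or in one of the copies of clauses. It is named by $O(\log N)$ bits. For each variable $x$ of the copy at $v$, fix a position $p(x)$ of $x$ in $C_v$. One exists because $\Phi$ is a matching program.

Consider the following process on pairs $(o,p)$, where $o$ is an occurrence and $p$ is a list of argument numbers.
\begin{itemize}
\item If $o$ holds a variable $x$ of the copy at $v$, pass to $(G_v,p(x)p)$.
\item Otherwise, if $p=ip'$, pass to the $i$-th argument of $o$ and the list $p'$. Fail if there is no such argument.
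\item Otherwise return $o$.
\end{itemize}
A step of the first kind moves to the parent copy, or to $A$, and adds a bounded number of entries to $p$. Started at a variable $x$ with the empty list, the process therefore ends in $O(N)$ steps. It uses $p$ as a pushdown store. Its result $x^*$ can thus be found in space $O(\log^2N)$, by testing each candidate. Reject if the process fails for some $x$.

Form a graph $\Gamma$ on the non-variable occurrences. Its edges lead to arguments, with each variable argument $x$ redirected to $x^*$. An edge goes down inside an atom, or to a copy nearer the root, or to $A$. Hence $\Gamma$ is acyclic, and each node unfolds to a ground term or atom. Accept iff $C_v$ and $G_v$ have the same unfolding for every $v$.

Two unfoldings differ iff following the same argument numbers from both nodes leads to different symbols. This is reachability on pairs of nodes, so the whole test takes space $O(\log^2N)$.

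If we accept, sending each $x$ to the unfolding of $x^*$ solves the equations. Conversely, let $\theta$ be a solution. During the process, the subterm of $\theta o$ at position $p$ exists and does not change. So the process does not fail, and $\theta x=\theta x^*$. By induction on $\Gamma$, every node $o$ unfolds to $\theta o$. Hence we accept.\qed

\section{Proof of Lemma~\ref{l:gather}(2)}\label{a:gather}

Pairs and arrays of sets denote Cartesian products, and all sets below are non-empty. We have $(W\times W')(\pr S{S'})=\pr{W(S)}{W'(S')}$. A routine that gathers along an \emph{injective} $g$ sends $[S_v]_v$ to $[S_{g(u)}]_u$. A structural operation that repeats no variable acts on products in the same way. We use only such rearrangements on sets that are not singletons.

Let $T_\beta$ be the set of all ground terms $\m{bit}(t_0,t_1,t_\beta)$. Then
\[\op{set}_\beta(S)=T_\beta,\qquad\op{sel}(\pr{T_\beta}{\pr{S_0}{S_1}})=S_\beta.\]
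For the second equation, $\op{sel}$ applies to $\pr{\m{bit}(t_0,t_1,t_\beta)}{\pr{s_0}{s_1}}$ exactly when $t_0=s_0$ and $t_1=s_1$, and then returns $s_\beta$. For each $s_0,s_1$ there is such a member of $T_\beta$.

For a string $u$ of $2^k$ bits, let $\widehat u$ be the array of depth $k$ whose $i$-th entry is $T_{u_i}$.

\paragraph{Constants.}
To send $\nil$ to $\widehat u$, use $\op{set}_\beta$ at a leaf and $\op{new}\,(W\times W')$ at a pair. The cost is linear in the number of distinct subarrays of $\widehat u$.

\paragraph{Fixed functions.}
Let $\op{rot}$ be $\pr{\pr x{x'}}y\mapsto\pr{\pr xy}{x'}$, and put
\[\op{sel}_0=\op{sel},\qquad\op{sel}_{k+1}=\op{rot}\ \op{left}(\op{sel}_k)\ \op{flip}\ \op{sel}_k.\]
By induction, $\op{sel}_k$ sends $\pr{\widehat u}{[S_v]_v}$ to $S_u$, where $v$ ranges over strings of $2^k$ bits. Let $\varphi$ be a fixed function from $2^k$ bits to $2^l$ bits, and let $K$ build the constant $[\widehat{\varphi(v)}]_v$. Then $\op{new}\ \op{right}(K)\ \op{sel}_k$ sends $\widehat u$ to $\widehat{\varphi(u)}$ at constant cost.

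\paragraph{Truth tables.}
Let $\beta(y,u)$, for $u\in\B^a$, be a bit computable in exponential time. We send $\nil$ to $[T_{\beta(y,u)}]_u$ at polynomial cost.

Take a one-tape machine that, on input $y$, writes these $2^a$ bits in its first cells and then idles. Choose a polynomial $p\ge a$ such that it finishes within $2^p$ steps, and runs correctly on a cyclic tape of $2^p$ cells. Code the content of a cell, including the state if the head is there, by $2^k$ bits for a fixed $k$. The initial tape has $O(|y|+p)$ distinct subarrays, so it can be built as a constant.

One machine step is simulated as follows.
\begin{enumerate}
\item Apply $\op{map}_p$ of the fixed function $u\mapsto uuuu$. Each cell $i$ now has four copies, at addresses $(i,j)$ with $0\le j<4$.
\item Gather along the bijection $(i,j)\mapsto(i+j-1\bmod 2^p,\,j)$, using part (1). Position $i$ now holds the cells $i-1$, $i$, $i+1$ and $i+2$.
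\item Apply $\op{map}_p$ of the fixed function that computes the new content of cell $i$.
\end{enumerate}
Repeat this routine $2^p$ times. Extract one bit from each cell by a fixed function, and gather along the injection $u\mapsto0^{p-a}u$.

\paragraph{Gathering.}
Let $g^j(u)$ be the first $j$ bits of $g_y(u)$. Given $[t_v]_v$, put
\[D_j=\bigl[\,[t_{g^j(u)v}]_{v\in\B^{b-j}}\,\bigr]_{u\in\B^a}.\]
Gathering along $(u,v)\mapsto v$ gives $D_0$. To pass from $D_j$ to $D_{j+1}$, build to its left the truth table of bit $j+1$ of $g_y$. The resulting pair is an array indexed by $(c,u)$, with $c\in\B$. Gather along the bijection $(u,c)\mapsto(c,u)$. The entry at $u$ is now $\pr{T_\beta}{\pr{s_0}{s_1}}$, where $\beta$ is that bit of $g_y(u)$ and $\pr{s_0}{s_1}$ is the entry of $D_j$. So $\op{map}_a(\op{sel})$ gives exactly $D_{j+1}$.

After $b$ stages we have $D_b=[t_{g_y(u)}]_u$. Every straight-line program used has been written down in time polynomial in $|y|$.\qed

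\section{Proof of Lemma~\ref{l:su}}\label{a:su}

Given $I=(s_i,t_i)_{i\le n}$, let $l$ be the tuple $(s_1,\dots,s_n)$, written with pairs. Let $r_i$ be the tuple with $t_i$ in place $i$ and fresh variables elsewhere. Then $I$ is solvable iff some $\sigma$ makes every $\sigma r_i$ an instance of $\sigma l$. In one direction, look at place $i$. In the other, if $\rho_i\sigma s_i=\sigma t_i$, send the fresh variable in place $j$ of $r_i$ to $\rho_i\sigma s_j$.

Code the $j$-th variable by $\m{tl}^j(\m{hd})$, counting from zero, and code pairs by pairs. Let $\code I$ be the list of the codes of $l,r_1,\dots,r_n$. The program $\Phi_0$ is
\begin{align*}
&\Rightarrow\m{Ev}(\m{hd},\pr xy,x)\\
\m{Ev}(c,y,t)&\Rightarrow\m{Ev}(\m{tl}(c),\pr xy,t)\\
\m{Ev}(c,y,s),\ \m{Ev}(c',y,t)&\Rightarrow\m{Ev}(\pr c{c'},y,\pr st)\\
\m{Ev}(c,y,s),\ \m{All}(k,y,\pr ck)&\Rightarrow\m{Loop}(\pr ck,s)\\
&\Rightarrow\m{All}(\nil,y,i)\\
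\m{Ev}(c,y,t),\ \m{Loop}(i,t),\ \m{All}(k,y,i)&\Rightarrow\m{All}(\pr ck,y,i)\\
\m{Loop}(i,s)&\Rightarrow Q(i).
\end{align*}
The list $y$ represents a substitution, which $\m{Ev}$ applies to a coded term.

Suppose that $\sigma$ is as above. Take the hypothesis $\alpha:\forall\underline x.\Rightarrow\m{Loop}(\code I,\sigma l)$. Derive this atom by the clause for $\m{Loop}$, with $y$ listing the values of $\sigma$. Each premise $\m{Loop}(\code I,\sigma r_i)$ is an instance of $\alpha$. The last clause then gives $Q(\code I)$. The number of clauses used is linear in the size of $\code I$, whatever the size of $\sigma$.

Conversely, suppose that $Q(\code I)\in\nu(\Phi_0)$. Then the set $X$ of terms $s$ with $\m{Loop}(\code I,s)\in\nu(\Phi_0)$ is non-empty. The predicates $\m{Ev}$ and $\m{All}$ recurse on finite first arguments. So each member of $X$ is $\theta l$ for some $\theta$ with every $\theta r_i\in X$.

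Let $u_0$ be a variable. Let $\mu_j$ be a most general simultaneous unifier of each $r_i$ with its own fresh variant of $u_j$, and put $u_{j+1}=\mu_jl$. By induction, every member of $X$ is an instance of $u_j$, and hence $\mu_j$ exists. Also by induction, $u_{j+1}$ is an instance of $u_j$, since the constraints on the $r_i$ only become stronger.

A member of $X$ has finitely many generalisations up to renaming. So $u_{j+1}$ is a variant of $u_j$ for some $j$. Then each $\mu_jr_i$ is an instance of $\mu_jl$, and $I$ is solvable.\qed

\end{document}
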